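# Beyond SVMs: The Feature-Access Cost of Learning VC Classes with Noise

Claude

*Autonomous unpublished manuscript*

### Abstract

Hazan, Koren and Srebro showed that, at low noise, a linear SVM can be learned with fewer feature accesses than it takes to read its training set. We study which other classes allow this. Suppose that reading an example costs $d$, evaluating a hypothesis on it costs $q$, the class has VC dimension $v$, and its best error is at most $\eta\le1/2$. We give an improper learner that reaches excess error $\varepsilon\le\eta$ at access cost $\tilde O((q+\eta d)\,n)$, where $n=v\eta/\varepsilon^2$ is the usual sample size. For $\varepsilon\le\eta/64$, this bound is optimal in the worst case up to logarithms, and *every* class containing a constant hypothesis requires cost $\Omega(qn/v)$. For such classes of bounded VC dimension, noise-tolerant learning is sublinear exactly when prediction is. The bounds count data accesses. When $\varepsilon=\Omega(\eta)$, the upper bound is also attained efficiently given an empirical risk minimizer.

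## 1 Introduction

A learner that needs $n$ examples with $d$ features each appears to need $nd$ feature accesses. Hazan, Koren and Srebro [18], building on Clarkson, Hazan and Woodruff [9], refuted this for linear SVMs. Suppose a predictor of norm $B$ has hinge risk $R^*$, and put $\eta=R^*+\varepsilon$. Their algorithm SIMBA reaches error $\eta$ in time

$$\tilde O\big((B^2\eta^2/\varepsilon^2+\eta d)\cdot n\big),\qquad n=B^2\eta/\varepsilon^2. \tag{1}$$

In high dimension this is about an $\eta$ fraction of the data. They suggested that the method should extend to other problems with two ingredients: a low-regret primal algorithm and a sampling scheme for the dual.

This paper asks which hypothesis classes can be learned without reading the data. The answer is governed by the *prediction cost* $q$, the number of accesses that a randomized procedure needs in order to evaluate a known hypothesis on an unread example. For a class of VC dimension $v$ and noise level at most $\eta\le 1/2$, we prove

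$$\Omega\Big(q\cdot\frac{\eta}{\varepsilon^2}\Big)\ \le\ \text{access cost of learning}\ \le\ \tilde O\Big((q+\eta d)\cdot\frac{v\eta}{\varepsilon^2}\Big). \tag{2}$$

The upper bound holds for every class and every $\varepsilon\le\eta$. The learner draws a sample of nearly optimal size, evaluates polylogarithmically many hypotheses per example on average, and reads about an $\eta$ fraction of the examples. It competes with the best zero-one error and uses no convexity, margin or online learnability.

The lower bound holds for every class containing a constant hypothesis, when $\varepsilon\le\eta/64$. Thus, as far as accesses are concerned, the first ingredient suggested in [18] can be dropped, while cheap evaluation is necessary. For bounded $v$ and $\eta\le q/d$, the two sides of (2) agree up to logarithms. Both hold for arbitrary probes with arbitrary costs, so they cover priced features, sparse formats and precomputed sketches of individual examples.

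Our main learner is improper and is not computationally efficient in general. In the regime $\varepsilon=\Omega(\eta)$ emphasized in [18], a simpler variant attains the same bound with $\tilde O(1)$ calls to an empirical risk minimizer on $\tilde O(v)$ examples. That variant is close to classical boosting by filtering [12]. The main algorithmic difficulty is to keep the cost per example from growing as $\varepsilon/\eta\to0$.

Work on limited attribute observation [6, 7, 17, 19] caps the number of features seen in each example, whereas we charge for the total. Balcan and Hanneke [3] obtain a saving by the same factor $\eta$ for all VC classes, using class-conditional queries. Their learner sees all unlabeled points for free and starts from a cover of the class under their distribution. Here the points are what must be paid for, and building such a cover in the usual way can already exceed the budget. We know of no earlier result of the form (2) for general classes.

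## 2 The Learning Problem

Let $\mathcal X$ be a finite set; no bound depends on its size. Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension $v\ge1$ and contain a nonconstant hypothesis. Examples $z=(x,y)$ come from an unknown distribution $D$. Write $\mathrm{err}(f)=\Pr(f(x)\ne y)$, averaging also over the coins of $f$ if it is randomized. Let $h^*\in\mathcal H$ attain the least error, denoted $\mathrm{opt}$.

An *access model* is a finite collection of functions on $\mathcal X$, called *probes*, each with a cost of at least $1$. In [18] the probes are the coordinates and each costs $1$. We assume that some decision tree of cost $d$ identifies $x$, and we call running it *reading* $x$. Let $q(h)$ be the least worst-case cost of a randomized decision tree that outputs $h(x)$ with probability at least $2/3$ for every $x$. Put $q=\max_{h\in\mathcal H}q(h)$, so that $1\le q\le d$.

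A learner pays $1$ to draw an example and see its label. It may adaptively probe any example drawn so far, and it outputs a possibly randomized classifier $f$. For $0<\varepsilon\le\eta\le1/2$, let $\mathrm{Cost}(\eta,\varepsilon)$ be the least worst-case cost of a learner that achieves $\mathrm{err}(f)\le\mathrm{opt}+\varepsilon$ with probability at least $3/4$ whenever $\mathrm{opt}\le\eta$. Throughout,

$$\alpha=\frac{\varepsilon}{\eta},\qquad n=\frac{v\eta}{\varepsilon^2}=\frac{v}{\alpha^2\eta},\qquad L=\lceil C\ln(2v/\varepsilon)\rceil,$$

where $C$ is a large absolute constant. The notation $\tilde O$ hides powers of $L$. Up to such factors, $n$ is the standard sample complexity [10], so $nd$ is the cost to beat.

We use the following form of uniform convergence.

**Lemma 2.1** ([20, 14]). *Let $\mathcal S$ be a family of events of VC dimension $O(v)$, let $0<\kappa\le1/2$, and let $\varepsilon\le\zeta\le1$. With probability at least $1-2^{-L}$, the frequencies $\hat P$ in $O(vL/(\kappa^2\zeta))$ independent trials satisfy*
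$$|\hat P(S)-P(S)|\le\kappa\max\{P(S),\zeta\}\qquad\text{for all }S\in\mathcal S.$$

We call these frequencies $(\kappa,\zeta)$-*estimates*, and call them *accurate* if the inequality holds. Suppose each drawn example is *accepted* with probability $r(z)$, for a function $r$ fixed in advance. The lemma then applies to the events "accepted and in $S$". It gives estimates of $\mathbb E[r\mathbf 1_S]$ for which only the accepted examples must be read.

We also need to turn a distribution $\pi$ over classifiers into one classifier. For $0<\tau\le1/4$, the classifier $\mathrm{vote}_\tau(\pi)$ draws $\theta$ uniformly from $[\tau,1-\tau]$ and predicts $+1$ exactly when $\pi\{g:g(x)=+1\}>\theta$. Let $p(z)=\pi\{g:g(x)\ne y\}$. For either label, the thresholds that cause an error have total length at most $[p(z)-\tau]_+$. Hence

$$\mathrm{err}(\mathrm{vote}_\tau(\pi))\le\frac{\mathbb E[p-\tau]_+}{1-2\tau}. \tag{3}$$

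## 3 Overview: Filtering, Multiplicative Weights and Our Approach

#### Boosting by filtering

A filtering booster [12] evaluates its earlier hypotheses on a fresh example and keeps the example with a probability that grows with their mistakes. We double the weights, as in Clarkson [8], and cap them to tolerate noise, as in [11, 13]. Reaching error $\mathrm{opt}+\alpha\eta$ in this way takes $\tilde O(1/\alpha)$ rounds. Each round needs a new sample, and all earlier hypotheses are evaluated on it. The cost exceeds (2) by $1/\alpha^2$, the same factor that multiplies $B^2$ in (1).

#### Multiplicative weights

For a finite class, multiplicative weights [22] achieves the right sample size in one pass, but it evaluates every hypothesis on every example. Versions that consult few experts per round pay for this in regret [24]. We borrow two devices from the bandit literature: biased importance weights [23] and ignoring small probabilities [1].

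#### Our approach

Our learner evaluates one random hypothesis on each example. If it errs, the learner samples more hypotheses to check that at least about an $\alpha$ fraction err, and only then reads the example. When a fraction $p$ err, this check starts with probability $p$ and takes at most $L/p$ draws on average. Its expected length is therefore at most $L$. By (3), mistakes shared by less than about an $\alpha$ fraction can be voted away at a price of $1+O(\alpha)$.

This requires a finite class with a nearly optimal member. The usual cover takes $\tilde O(v/\varepsilon)$ reads, which exceeds our budget $\eta n=v/\alpha^2$ when $\eta\ll\alpha$. So we first learn a rough classifier $f_0$. We then find a region $U$ of mass $\tilde O(\eta/\alpha)$ containing almost all examples on which the unknown $h^*$ corrects $f_0$. It suffices to cover $\mathcal H$ on $U$, and this takes $\tilde O(v/\alpha^2)$ reads.

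## 4 Algorithm and Analysis

An *evaluation* computes $h(x)$ for one $h\in\mathcal H$ and one example. We also count drawing an example as an evaluation. For now evaluations are exact, and counts of evaluations and reads are in expectation. The lemmas are proved in Appendix A.

**Algorithm 1: REWEIGHT$(T,\kappa)$**

For $t=1,\dots,T$:

1. Let $c_t(z)=|\{s<t:h_s(x)\ne y\}|$ and $r_t=\min\{1,\eta2^{c_t}\}$.
2. Accepting with probability $r_t$, form $(\kappa,\eta)$-estimates of $e_t(h)=\mathbb E[r_t\mathbf 1\{h(x)\ne y\}]$.
3. Let $h_t\in\mathcal H$ minimize $\hat e_t$.

**Lemma 4.1.** *If its estimates are accurate, REWEIGHT achieves*
$$\mathbb E[c_{T+1}-L]_+\le T(\mathrm{opt}+4\kappa\eta)$$
*with $\tilde O(vT^2/(\kappa^2\eta))$ evaluations and $\tilde O(vT^2/\kappa^2)$ reads.*

Let $f_0$ be the majority of the hypotheses produced by REWEIGHT$(4L+1,1/2)$. An error of $f_0$ forces $c_{T+1}-L\ge L+1$, so

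$$\mathrm{err}(f_0)\le\frac{3\eta(4L+1)}{L+1}\le12\eta. \tag{4}$$

Finding $f_0$ takes $\tilde O(v/\eta)$ evaluations and $\tilde O(v)$ reads. Computing $f_0(x)$ takes $\tilde O(1)$ evaluations.

The second stage repeatedly chooses a hypothesis that corrects many remaining errors of $f_0$. A point joins $U$ once $L$ of these hypotheses disagree with $f_0$ there. The constraint in step 1(d) keeps $U$ small. We write $h_U$ for the classifier equal to $h$ on $U$ and to $f_0$ elsewhere.

**Algorithm 2: LOCALIZE$(f_0)$**

1. For $t=1,\dots,T$, where $T=\lceil12L/\alpha\rceil$:
   - (a) Let $b_t(x)=|\{s<t:h_s(x)\ne f_0(x)\}|$, $r_t=\min\{1,\eta2^{b_t}\}$ and $U_t=\{b_t\ge L\}$.
   - (b) Accepting with probability $r_t$, form $(\frac12,\eta)$-estimates of $a_t(h)=\mathbb E[r_t\mathbf 1\{h\ne f_0\}]$.
   - (c) Accepting the errors of $f_0$, form $(\frac12,\varepsilon)$-estimates of $\mathrm{gain}_t(h)=D(h(x)=y\ne f_0(x),\ x\notin U_t)$.
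   - (d) Let $h_t\in\mathcal H$ maximize $\widehat{\mathrm{gain}}_t$ subject to $\hat a_t\le20\eta$.
2. Put $U=U_{T+1}$. Accepting every example, form $(\frac12,\alpha)$-estimates of $D(h\ne f_0)$. Let $\mathcal H'$ consist of the hypotheses whose estimate is at most $20(\eta+\alpha)$.
3. Accepting the examples in $U$, form $(\frac12,\varepsilon)$-estimates of $D(x\in U,\ h\ne h')$ for $h,h'\in\mathcal H$.
4. For each labeling of these accepted points realized by $\mathcal H'$, choose one representative $h\in\mathcal H'$. Return the set $G$ of the resulting classifiers $h_U$.

**Lemma 4.2** (Localization). *If (4) holds and its estimates are accurate, LOCALIZE uses $\tilde O(n)$ evaluations and $\tilde O(\eta n)$ reads, and:*

*(a) $\ln|G|=\tilde O(v)$;*

*(b) some $g^*\in G$ has $\mathrm{err}(g^*)\le\mathrm{opt}+5\varepsilon$;*

*(c) each $g\in G$ can be computed on a random example with $\tilde O(1)$ evaluations and $O(\eta)$ reads in expectation.*

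**Algorithm 3: SPOT-CHECK$(G)$**

1. Put $\lambda=\alpha/256$, $\tau=\alpha/4$, $M=\lfloor L/(8\lambda)\rfloor$ and $N=\lceil(\ln|G|+2L)/(\lambda\varepsilon)\rceil$. Give each $g\in G$ weight $1$.
2. For $t=1,\dots,N$, with $\pi_t$ the normalized weights:
   - (a) Draw an example $z$ and a classifier from $\pi_t$. If it is correct on $z$, end the round.
   - (b) Draw further classifiers independently from $\pi_t$ until $L$ of them have erred on $z$ or $M$ have been drawn. If fewer than $L$ erred, end the round.
   - (c) Read $z$ and compute $p=p_t(z)=\pi_t\{g:g(x)\ne y\}$. Multiply the weight of every classifier that errs on $z$ by $p/(p+\lambda)$.
3. Return $\mathrm{vote}_\tau\big(\frac1N\sum_t\pi_t\big)$.

**Lemma 4.3.** *If $G$ satisfies (a)–(c), SPOT-CHECK uses $\tilde O(n)$ evaluations and $\tilde O(\eta n)$ reads. With probability at least $1-2e^{-L}$, its output has error $\mathrm{opt}+O(\varepsilon)$.*

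**Theorem 4.4** (Main). *For every class, every access model and all $0<\varepsilon\le\eta\le1/2$,*
$$\mathrm{Cost}(\eta,\varepsilon)=\tilde O\Big((q+\eta d)\cdot\frac{v\eta}{\varepsilon^2}\Big).$$

*Proof.* Compute $f_0$, run LOCALIZE, and then run SPOT-CHECK. Lemma 2.1 is used $O(L/\alpha)$ times, each time on fresh examples. So with probability at least $0.98$, all estimates are accurate and the output has error $\mathrm{opt}+O(\varepsilon)$.

The expected work up to and including the first inaccurate estimate, if there is one, is $\tilde O(n)$ evaluations and $\tilde O(\eta n)$ reads. Stop the learner if either count exceeds $100$ times its bound. By Markov's inequality, this adds at most $0.02$ to the failure probability.

Implement each evaluation as the majority of $O(L)$ runs of a prediction tree. All evaluations are then correct with probability at least $0.99$, and the total cost is $\tilde O(nq+\eta nd)$. Dividing $\varepsilon$ by a constant completes the proof. □

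**An oracle-efficient variant.** Run only REWEIGHT, with $T=\lceil8L/\alpha\rceil$ and $\kappa=\alpha/16$. Apply $\mathrm{vote}_{L/T}$ to the uniform distribution on $h_1,\dots,h_T$. By Lemma 4.1 and (3), the error is at most
$$(\mathrm{opt}+\varepsilon/4)(1+\alpha/2)\le\mathrm{opt}+\varepsilon.$$
The access cost is $\tilde O((q+\eta d)n/\alpha^2)$, and step 3 is ordinary empirical risk minimization on the accepted examples. Suppose that prediction and reading take *time* $q$ and $d$, and that $\varepsilon=\Omega(\eta)$. The runtime is then $\tilde O(vd+vq/\eta)$, plus $\tilde O(1)$ minimizations on $\tilde O(v)$ examples.

**The high-noise case.** Theorem 4.4 saves nothing when $\eta$ is constant. A two-level estimate still saves reads, at the price of more evaluations.

**Proposition 4.5.** *For every $s\in[\varepsilon,\eta]$,*
$$\mathrm{Cost}(\eta,\varepsilon)=\tilde O\Big(\big(q\,(30/s)^v+ds/\eta\big)\cdot n\Big).$$

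## 5 Lower Bounds for Learning

Let $\mathcal H^k$ be the class on $[k]\times\mathcal X$ consisting of all maps $(b,x)\mapsto h_b(x)$ with $h_1,\dots,h_k\in\mathcal H$. We call $b$ the *block* of an example and reveal it for free.

**Theorem 5.1.** *Suppose $\mathcal H$ contains a constant hypothesis and $\varepsilon\le\eta/64$. In every access model,*
$$\mathrm{Cost}(\eta,\varepsilon)=\Omega(q\eta/\varepsilon^2).$$
*More generally, learning $\mathcal H^k$ costs $\Omega(kq\eta/\varepsilon^2)$.*

The difficulty is that a learner might collect a faint signal from each of many examples without ever evaluating a hypothesis. We rule this out by bounding the signal per unit of cost.

By symmetry, assume the constant is $+1$. Fix a nonconstant $h\in\mathcal H$ and distributions $\mu_\pm$ on $h^{-1}(\pm1)$. For a deterministic tree $A$, let $\mathrm{cost}_+(A)$ be its expected cost under $\mu_+$. Identify each leaf $a$ with the set of points reaching it, and put

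$$\mathrm{sep}(A)=\sum_a\frac{(\mu_+(a)-\mu_-(a))^2}{\mu_+(a)+\mu_-(a)},\qquad\text{with }0/0=0.$$

**Lemma 5.2.** *The distributions $\mu_\pm$ can be chosen so that $\mathrm{sep}(A)\le100\,\mathrm{cost}_+(A)/q(h)$ for every deterministic tree $A$.*

For unit-cost queries this is, up to constants, a theorem of Ben-David and Blais [5]; see also [4]. Appendix B proves it for general costs, using their idea of applying the minimax theorem to scored forecasts.

Put $\beta=\eta/2$ and $\Delta=16\varepsilon\le\beta/2$. For $s\in\{\pm1\}$ define

$$\nu_s=\frac{(1-2\beta-s\Delta)\,\mu_++(\beta+s\Delta)\,\mu_-}{1-\beta}.$$

Note that $\nu_s\ge\mu_+/3$. For $\sigma\in\{\pm1\}^k$, the distribution $D_\sigma$ picks a uniform block $b$. With probability $\beta$ it returns a negative example from $\mu_-$, and otherwise a positive example from $\nu_{\sigma_b}$. In block $b$, the constant $+1$ is Bayes optimal if $\sigma_b=+1$, and $h$ is Bayes optimal otherwise. In particular, $\mathrm{opt}\le\beta$.

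Run a learner on $D_\sigma$ for a uniformly random $\sigma$. Fix everything except the point $x_i$ of a positive example: $\sigma$, the learner's coins, all labels and blocks, and the other points. The probes applied to $x_i$ then form a deterministic tree, which we call $A_i$.

**Lemma 5.3.** *For any choice of $\mu_\pm$, every successful learner satisfies*
$$\mathbb E\sum_i\mathrm{sep}(A_i)\ge\frac{k\beta}{88\Delta^2},$$
*where the sum is over positive examples.*

*Proof of Theorem 5.1.* Take $h$ with $q(h)=q$, and take $\mu_\pm$ from Lemma 5.2. Since $\nu_s\ge\mu_+/3$, a learner of cost $K$ has $\mathbb E\sum_i\mathrm{cost}_+(A_i)\le3K$. The two lemmas give $300K/q\ge k\beta/(88\Delta^2)$. □

Combining Theorem 5.1 with Theorem 4.4 and Proposition 4.5 (at $s=\varepsilon$) gives the characterization.

**Corollary 5.4.** *Consider a sequence of classes of bounded VC dimension, each containing a constant hypothesis, with reading costs $d_i$ and prediction costs $q_i$. Let*
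$$\rho(\eta,\varepsilon)=\limsup_{i\to\infty}\frac{\mathrm{Cost}_i(\eta,\varepsilon)}{d_i\,\eta/\varepsilon^2}$$
*be the cost of learning relative to the cost of reading the training set.*

- *If $q_i/d_i\to0$, then $\rho=\tilde O(\min\{\eta,\varepsilon/\eta\})=\tilde O(\sqrt\varepsilon)$ for all $\varepsilon\le\eta\le1/2$.*
- *Otherwise, there is $c>0$ such that $\rho\ge c$ whenever $\varepsilon\le\eta/64$.*

The upper bound of Theorem 4.4 also cannot be improved as a function of its parameters, beyond logarithms.

**Theorem 5.5.** *Let $k\ge1$, $d\ge10$ and $1\le q\le d$ be integers. There is a class over $d+1$ unit-cost features, with VC dimension at most $k\log_2(d+2)$ and prediction cost at most $q+1$, such that for all $\varepsilon\le\eta/64$,*
$$\mathrm{Cost}(\eta,\varepsilon)=\Omega\big((q+\eta d)\cdot k\eta/\varepsilon^2\big).$$

The factor $v$ cannot be added to Theorem 5.1 for all classes. Take the class $\{+1,h\}$ and add $v-1$ freely labeled points, identified by one probe. Learning the two parts separately costs $\tilde O((q+v)\eta/\varepsilon^2)$. Noise tolerance is needed too: without noise, the class $\{+1,h\}$ can be learned from the labels alone.

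## 6 Examples and the Role of the Margin

**Linear SVMs.** Let $\|x\|_2\le1$ and $B\ge1$, and let $w$ have norm at most $B$ and hinge risk $R^*$. Averaging over $b\in[-\frac12,\frac12]$ gives a bias with
$$D\big(y(\langle w,x\rangle+b)\le\tfrac12\big)\le R^*.$$
The estimator of [9] samples $j$ with probability $w_j^2/\|w\|^2$ and returns $x_j\|w\|^2/w_j$. It has mean $\langle w,x\rangle$ and variance at most $B^2$. So the average of $\lceil16B^2\rceil$ copies is within $\frac12$ of the mean with probability at least $3/4$.

It follows that some majority of $O(\log(1/\varepsilon))$ halfspaces, each on $O(B^2)$ coordinates, has error at most $\eta=R^*+\varepsilon$. The class of such majorities has $q,v=\tilde O(B^2)$, now also hiding logarithms of $d$. For $\eta\le1/2$, Theorem 4.4 reaches error $R^*+2\varepsilon$ with

$$\tilde O\big((B^2+\eta d)\cdot B^2\eta/\varepsilon^2\big)$$

feature accesses. This removes the factor $\eta^2/\varepsilon^2$ from the first term of (1), for accesses though not for runtime. Sampling $j$ in proportion to $|w_j|$ gives the same bound when $\|w\|_1\le B$ and $\|x\|_\infty\le1$.

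**Halfspaces without a margin.** Store each example as an array of cells under any fixed encoding, and charge a probe for the bits in its address and contents. A prediction tree is then a communication protocol between the holders of $h$ and $x$. Hatami, Hosseini and Lovett [15] construct sign matrices of side $2^{O(d)}$, sign-rank $3$ and randomized communication complexity $\Omega(d)$. These describe halfspaces on sets of $2^{O(d)}$ points in $\mathbb R^3$. After adding a constant hypothesis, Theorem 5.1 shows that learning them with $\varepsilon\le\eta/64$ costs $\Omega(d\eta/\varepsilon^2)$ bits under every such encoding. Up to a constant, this is the size of the training set.

**Dimension-free sketches.** Let $\gamma(\mathcal H)$ be the supremum of those $\gamma$ for which there are vectors $\Phi(x),w_h$ of norm at most $1$ and reals $b_h$ satisfying
$$h(x)(\langle w_h,\Phi(x)\rangle+b_h)\ge\gamma\qquad\text{for all }h,x.$$
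An $(m,r)$-*sketching learner* first chooses a random map $\phi:\mathcal X\to[m]$. It then draws at most $m$ examples, sees $(\phi(x),y)$ for each, and reads at most $r$ of them.

**Theorem 6.1.** *Suppose $\mathcal H$ contains a constant hypothesis and $\varepsilon\le\eta/64$. There is a successful $(m,0)$-sketching learner with $m$ depending only on $\varepsilon$ and a positive lower bound on $\gamma(\mathcal H)$. Conversely, every successful $(m,r)$-sketching learner has*
$$r+m^2\gamma(\mathcal H)=\Omega(\eta/\varepsilon^2).$$

The first statement is the random projection argument of [2]. The second combines Lemma 5.3 with the duality between margin and discrepancy [21]. Now consider a family of such classes, and require $m$ to be the same for all its members. If the margins are bounded below, no example need be read. Otherwise $\Omega(\eta/\varepsilon^2)$ must be read. In this sense, only large-margin classes admit dimension-free sketches for learning with noise.

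## 7 Summary

The saving found in [18] extends to every VC class with cheap prediction. At low noise, a training example costs about as much to access as a test example. For classes of bounded VC dimension containing a constant, a noise-tolerant learner cannot do substantially better. Three questions remain open:

- Can Theorem 4.4 be matched by an oracle-efficient learner when $\varepsilon\ll\eta$?
- Which finer parameter determines where a given class falls between the two sides of (2)?
- What replaces the prediction cost when the data are promised to be noiseless?

## A Proofs of the upper bounds

Our choice of $L$ ensures $2^{-L}\le\varepsilon\le\eta$.

*Proof of Lemma 4.1.* Since $e_t(h^*)\le\mathrm{opt}\le\eta$, accuracy and the choice of $h_t$ give
$$e_t(h_t)-\kappa\max\{e_t(h_t),\eta\}\le\mathrm{opt}+\kappa\eta.$$
As $\kappa\le1/2$, this implies $e_t(h_t)\le3\eta$, and then $e_t(h_t)\le\mathrm{opt}+4\kappa\eta$.

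Once an example has been misclassified $L$ times, its weight $r_t$ equals $1$. Therefore
$$\mathbb E[c_{T+1}-L]_+\le\sum_te_t(h_t)\le T(\mathrm{opt}+4\kappa\eta).$$

The weight at most doubles on the errors of $h_t$ and is unchanged elsewhere. So $\mathbb Er_{t+1}\le\mathbb Er_t+e_t(h_t)$, which gives $\mathbb Er_t\le3t\eta$. Each round draws $\tilde O(v/(\kappa^2\eta))$ examples, spends at most $T$ evaluations on each, and reads each with probability at most $3T\eta$. Summing over the rounds gives the counts. □

*Proof of Lemma 4.2.* **The region is small.** By (4), $a_t(h^*)\le D(h^*\ne f_0)\le13\eta$. Thus $\hat a_t(h^*)\le20\eta$, and $h^*$ is feasible in every round. Every feasible $h$ has $a_t(h)\le40\eta$, so $\mathbb Er_{t+1}\le\mathbb Er_t+40\eta$. Since $r_{T+1}=1$ on $U$,
$$D(U)\le\mathbb Er_{T+1}\le41T\eta.$$

**The region captures the corrections.** Only errors of $f_0$ contribute to $\mathrm{gain}_t(h_t)$. Each contributes in at most $L$ rounds, because contributing requires $b_t(x)<L$ and increases this counter. Hence
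$$\sum_t\mathrm{gain}_t(h_t)\le12\eta L\le T\varepsilon.$$
So some round has $\mathrm{gain}_t(h_t)\le\varepsilon$. In that round,
$$\widehat{\mathrm{gain}}_t(h^*)\le\widehat{\mathrm{gain}}_t(h_t)\le3\varepsilon/2,$$
and accuracy gives $\mathrm{gain}_t(h^*)\le3\varepsilon$. As $U_t\subseteq U$,
$$\mathrm{err}(h^*_U)\le\mathrm{opt}+D(h^*(x)=y\ne f_0(x),\ x\notin U)\le\mathrm{opt}+3\varepsilon.$$

**Properties of $G$.** Accuracy in step 2 gives $h^*\in\mathcal H'$, and $D(h\ne f_0)\le40(\eta+\alpha)$ for all $h\in\mathcal H'$. Step 3 accepts at most $\tilde O(v/\varepsilon)$ points, so Sauer's lemma gives (a). The representative $h$ of the labeling of $h^*$ agrees with $h^*$ on every accepted point. By accuracy, $D(x\in U,\ h\ne h^*)\le\varepsilon$, which gives (b).

To compute $h_U(x)$, first compute $h(x)$ and $f_0(x)$. Membership in $U$ matters only if they differ, which has probability $O(\eta+\alpha)$. If $\alpha\ge\eta$, decide membership with $\tilde O(1/\alpha)$ evaluations. Otherwise decide it by reading $x$. This gives (c).

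**Cost.** Since $T=\tilde O(1/\alpha)$, each entry below is $\tilde O(n)$ in the evaluations column and $\tilde O(v/\alpha^2)=\tilde O(\eta n)$ in the reads column.

| Step | Evaluations | Reads |
|---|---|---|
| 1(b), all rounds | $\tilde O(T\cdot(v/\eta)\cdot T)$ | $\tilde O(T\cdot(v/\eta)\cdot T\eta)$ |
| 1(c), all rounds | $\tilde O(Tv/\varepsilon)$ | $\tilde O(T\cdot(v/\varepsilon)\cdot\eta)$ |
| 2 | $\tilde O(v/\alpha)$ | $\tilde O(v/\alpha)$ |
| 3 | $\tilde O((v/\varepsilon)\cdot T)$ | $\tilde O((v/\varepsilon)\cdot T\eta)$ |

In step 1(c), membership in $U_t$ is needed only for examples already read, so it costs no further accesses. □

*Proof of Lemma 4.3.* **The check.** An example with $p_t(z)=p$ reaches step 2(c) with probability $p\,s(p)$, where $s(p)=\Pr(\mathrm{Bin}(M,p)\ge L)$. If $p\le\lambda$, then $s(p)\le(eMp/L)^L\le2^{-L}\le\varepsilon$. If $p\ge\tau=64\lambda$, then $Mp\ge7L$, and a Chernoff bound gives $s(p)\ge1-\varepsilon$.

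Put $\psi(p)=s(p)\,p^2/(p+\lambda)$. Since $p^2/(p+\lambda)\ge p-\lambda$, and $p/(p+\lambda)\ge1/2$ for $p\ge\lambda$, we obtain

$$[p-\tau]_+\le\psi(p)+\varepsilon\qquad\text{and}\qquad p\,s(p)\le2\psi(p)+\varepsilon. \tag{5}$$

**The potential.** If round $t$ reaches step 2(c), define
$$X_t=\frac{\lambda p}{p+\lambda},\qquad Y_t=\mathbf 1\{g^*(x)\ne y\}\,\ln\Big(1+\frac\lambda p\Big).$$
Otherwise put $X_t=Y_t=0$. The round multiplies the total weight by $1-X_t$ and the weight of $g^*$ by $e^{-Y_t}$. Therefore

$$\sum_tX_t\le\ln|G|+\sum_tY_t. \tag{6}$$

Let $\mathbb E_t$ denote expectation given the earlier rounds. Then $\mathbb E_tX_t=\lambda\,\mathbb E_z\psi(p_t(z))$. Since $0\le X_t\le\lambda$,
$$\mathbb E_te^{-X_t}\le\exp\big(-(1-\lambda)\mathbb E_tX_t\big).$$
Also,
$$\mathbb E_te^{Y_t}=1+\lambda\,\mathbb E_z\big[\mathbf 1\{g^*(x)\ne y\}\,s(p_t(z))\big]\le\exp\big(\lambda\,\mathrm{err}(g^*)\big).$$

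Apply Markov's inequality to the two resulting exponential supermartingales. With probability at least $1-2e^{-L}$,
$$(1-\lambda)\sum_t\mathbb E_tX_t\le\sum_tX_t+L,\qquad\sum_tY_t\le\lambda N\,\mathrm{err}(g^*)+L.$$
Together with (6) and the choice of $N$, this gives
$$\frac1N\sum_t\mathbb E_z\psi(p_t(z))\le\frac{\mathrm{opt}+6\varepsilon}{1-\lambda}.$$
By (3), convexity of $[\cdot]_+$ and (5), the output has error at most
$$\frac1{1-2\tau}\Big(\frac{\mathrm{opt}+6\varepsilon}{1-\lambda}+\varepsilon\Big)=\mathrm{opt}+O(\varepsilon),$$
where we used $\alpha\cdot\mathrm{opt}\le\varepsilon$.

**Cost.** Jensen's inequality gives $\mathbb E_tY_t\le\lambda\,\mathrm{err}(g^*)$. Taking expectations in (6) yields $\mathbb E\sum_t\psi(p_t)\le N(\mathrm{opt}+6\varepsilon)$. By (5), step 2(c) makes $O(\eta N)$ reads in expectation.

Given the past and $z$, the expected number of classifiers drawn in a round is at most $1+p\cdot L/p=1+L$ (and is $1$ if $p=0$). By Wald's identity, computing them costs in expectation at most $1+L$ times the cost of computing one $g\sim\pi_t$ on $z$. Averaging over $z$ and using property (c), this is $\tilde O(1)$ evaluations and $\tilde O(\eta)$ reads per round. Finally, $N=\tilde O(v/(\alpha\varepsilon))=\tilde O(n)$. □

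*Proof of Proposition 4.5.* Read $\tilde O(v/s)$ examples to form $(\frac12,s)$-estimates of all disagreements $D(h\ne h')$. Let $G\subseteq\mathcal H$ be a maximal set whose pairwise estimates exceed $s$. Haussler's packing bound [16] gives $|G|\le e(v+1)(2e/s)^v\le(30/s)^v$. Assign to each $h$ a member $g\in G$ with estimate at most $s$. Then $D(h\ne g)\le2s$, and
$$\mathrm{err}(h)=\mathrm{err}(g)+D(h\ne y=g)-D(g\ne y=h).$$

Form $(\alpha/2,\eta)$-estimates of the first term by evaluating all of $G$ on $\tilde O(n)$ fresh examples. Form $(\varepsilon/(2s),s)$-estimates of the other two terms by reading $\tilde O(vs/\varepsilon^2)=\tilde O(ns/\eta)$ fresh examples. Since $\mathrm{err}(g)\le\mathrm{err}(h)+2\eta$, the combined estimate of $\mathrm{err}(h)$ is off by at most $\frac\alpha2\mathrm{err}(h)+3\varepsilon$. Its minimizer therefore has error at most $\mathrm{opt}+14\varepsilon$. Conclude as in Theorem 4.4. □

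## B Proofs of the lower bounds

*Proof of Lemma 5.2.* Put $Q=q(h)/25$. Suppose that for every pair $\mu_\pm$, some tree has $\mathrm{sep}(A)>4\,\mathrm{cost}_+(A)/Q$. We will compute $h$ at cost $24Q$, a contradiction.

A *forecast* is a tree without repeated probes, with a score in $[-\frac12,\frac12]$ at each leaf. Let $S(x)$ and $c(x)$ be its score and cost on $x$. Define its payoff by
$$u(x)=\begin{cases}S-S^2&\text{if }h(x)=-1,\\ -S-S^2-c/Q&\text{if }h(x)=+1.\end{cases}$$
Given $\mu_\pm$, take the assumed tree and give leaf $a$ the score $\frac{\mu_-(a)-\mu_+(a)}{2(\mu_-(a)+\mu_+(a))}$. Then
$$\mathbb E_{\mu_-}u+\mathbb E_{\mu_+}u=\mathrm{sep}(A)/4-\mathrm{cost}_+(A)/Q>0.$$

The payoff vectors form a compact subset of $\mathbb R^{\mathcal X}$. By the minimax theorem, some random forecast satisfies
$$\min_{h(x)=-1}\mathbb Eu(x)+\min_{h(x)=+1}\mathbb Eu(x)>0.$$
This forecast makes a probe with positive probability, since otherwise the sum would be $-2\mathbb ES^2\le0$.

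Let $\theta\in[-\frac34,\frac14]$ be the first minimum, and put $Z=S-\theta$. Then $|Z|\le5/4$, and
$$\mathbb EZ\ge\mathbb ES^2\ \text{ if }h(x)=-1,\qquad-\mathbb EZ>\mathbb ES^2+\mathbb Ec/Q\ \text{ if }h(x)=+1.$$

Run independent copies of the forecast on $x$ and add up their values of $Z$. Answer $+1$ if the sum falls to $-6$ or below. Answer $-1$ if, before that happens, the next probe would take the total cost above $24Q$.

Suppose $h(x)=-1$. Then $\mathbb EZ^2\le\mathbb ES^2+(\mathbb EZ)^2\le3\,\mathbb EZ$, so
$$\mathbb Ee^{-Z/3}\le1-\mathbb EZ/3+\mathbb EZ^2/9\le1.$$
By the maximal inequality for nonnegative supermartingales, the sum ever falls to $-6$ with probability at most $e^{-2}<1/3$.

Suppose $h(x)=+1$. The drift is negative, and by Wald's identity the expected number of copies needed to reach $-6$ is at most $8/|\mathbb EZ|$. Their expected total cost is at most $8\,\mathbb Ec/|\mathbb EZ|\le8Q$. By Markov's inequality, it exceeds $24Q$ with probability at most $1/3$. □

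*Proof of Lemma 5.3.* Let $\hat\sigma_b$ be the more likely value of the output $f(b,x)$ for $x\sim\mu_-$. Every block contributes nonnegatively to the excess error, and a block with $\hat\sigma_b\ne\sigma_b$ contributes at least $\Delta/(2k)=8\varepsilon/k$. So a successful run gets at most $k/8$ blocks wrong. The expected fraction of wrong blocks is therefore at most $\frac18+\frac14=\frac38$.

Let $\Pi_\sigma$ be the joint law of the coins, labels, blocks and transcript under $D_\sigma$. Let $\sigma^b$ be $\sigma$ with coordinate $b$ flipped. We have
$$\Pr(\hat\sigma_b\ne\sigma_b)\ge\tfrac12\big(1-\mathbb E_\sigma\mathrm{TV}(\Pi_\sigma,\Pi_{\sigma^b})\big).$$
Hence the total variation is at least $1/4$ on average over $\sigma$ and $b$. Pinsker's and Jensen's inequalities give

$$\mathbb E_\sigma\sum_b\mathrm{KL}(\Pi_\sigma\,\|\,\Pi_{\sigma^b})\ge k/8. \tag{7}$$

The law of the coins, labels and blocks does not depend on $\sigma$. Given them, the tuples of points producing a particular transcript form a product set $\prod_ia_i$, where $a_i$ is the leaf of $A_i$ containing $x_i$. The log-likelihood ratio is therefore
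$$\sum_i\ln\frac{\nu_{\sigma_b}(a_i)}{\nu_{-\sigma_b}(a_i)},$$
summed over the positive examples in block $b$.

Condition on everything except $x_i$. The expectation of the $i$th term is then the KL divergence between two leaf distributions of $A_i$. It is at most their $\chi^2$ divergence. Using $\nu_s\ge\frac{\beta}{2(1-\beta)}(\mu_++\mu_-)$, we bound the latter by
$$\frac{8\Delta^2}{\beta(1-\beta)}\,\mathrm{sep}(A_i)\le\frac{11\Delta^2}{\beta}\,\mathrm{sep}(A_i).$$
Summing over examples and blocks and comparing with (7) proves the lemma. □

*Proof of Theorem 5.5.* Let $\mathcal H_0$ be the class on $\{\pm1\}^d$ consisting of the constant $+1$, the $d$ coordinate functions, and the parity of the first $q$ coordinates. Take $\mathcal H_0^k$, with the block as an extra feature. It has at most $(d+2)^k$ members and prediction cost at most $q+1$. Parity on $q$ bits requires $q$ probes, so Theorem 5.1 gives the term $\Omega(kq\eta/\varepsilon^2)$.

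For the other term, put $\delta=32\varepsilon/\eta\le1/2$ and choose $j_1,\dots,j_k\in[d]$ independently and uniformly. With probability $1-\eta$, an example is the all-ones vector in block $1$, with label $+1$. Otherwise it is *rare*, and the learner is told so. A rare example has a uniform block $b$ and a uniform label $y$. Its coordinates are independent and uniform, except that $x_{j_b}=y$ with probability $(1+\delta)/2$.

The Bayes classifier $(b,x)\mapsto x_{j_b}$ belongs to the class and has error at most $\eta$. Any $f$ has excess error at least
$$\frac{\eta\delta}{k}\sum_b\Pr_{x\text{ uniform}}\big(f(b,x)\ne x_{j_b}\big).$$
Call block $b$ *good* if its probability in this sum is at most $1/4$. In a successful run, at least $7/8$ of the blocks are good.

Let $K$ be the learner's cost. At most $1/20$ of the blocks receive more than $20K/k$ probes to their rare examples. Hence some block $b$ is both good and within this limit with probability at least $\frac34\cdot\frac78-\frac1{20}>0.6$. Fix this block, and stop the learner if it is about to exceed the limit there.

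Compare with the null experiment in which block $b$ has no biased coordinate. Let $N_j$ count the probes to coordinate $j$ of rare examples in block $b$. By the chain rule, the KL divergence of the null transcript from the transcript with $j_b=j$ is at most $\delta^2\,\mathbb E_{\rm null}N_j$. Its average over $j$ is at most $20\delta^2K/(kd)$.

By Parseval's identity, any output makes block $b$ good for at most four values of $j_b$. Pinsker's inequality now gives
$$0.6\le\frac4d+\sqrt{\frac{10\delta^2K}{kd}}.$$
Since $d\ge10$, we obtain $K=\Omega(kd/\delta^2)=\Omega(\eta d\cdot k\eta/\varepsilon^2)$. □

*Proof of Theorem 6.1.* For the first statement, fix an embedding with margin $\gamma>0$. We may assume $|b_h|\le1$. Appending a constant coordinate and normalizing gives unit vectors $\Phi(x),w_h$ with margin at least $\gamma/2$ and no bias.

Draw $J=O(\gamma^{-2}\log(1/\varepsilon))$ standard Gaussian vectors $g_j$, and let the sketch consist of the bits $\phi_j(x)=\operatorname{sign}\langle g_j,\Phi(x)\rangle$. Put $u_j=\operatorname{sign}\langle g_j,w_{h^*}\rangle$. Then
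$$h^*(x)\,\mathbb E[u_j\phi_j(x)]\ge\tfrac2\pi\arcsin(\gamma/2)\ge\gamma/\pi.$$
By Hoeffding's and Markov's inequalities, with probability at least $0.9$ the rule $\operatorname{sign}\sum_ju_j\phi_j(x)$ has error at most $\mathrm{opt}+\varepsilon/2$. Empirical risk minimization over the $2^J$ choices of $u$ needs $O(J/\varepsilon^2)$ examples and no reads.

For the converse, consider the following zero-sum game. One player chooses $(h,x^+,x^-)$ with $h(x^\pm)=\pm1$. The other chooses a set $E\subseteq\mathcal X$ and a map $s:\mathcal H\to\{\pm1\}$, and receives
$$s(h)\big(\mathbf 1_E(x^+)-\mathbf 1_E(x^-)\big).$$
Suppose a mixed strategy guarantees her $V$. View $\Phi(x)=\mathbf 1_E(x)$ and $w_h=s(h)$ as vectors in the $L_2$ space of this strategy. They have norm at most $1$, and suitable biases give margin $V/2$. So the value of the game is at most $2\gamma(\mathcal H)$.

An optimal strategy of the first player thus gives a random $h$ and distributions $\mu_\pm^h$ such that
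$$\mathbb E_h|\mu^h_+(E)-\mu^h_-(E)|\le2\gamma(\mathcal H)\qquad\text{for every }E.$$
Let $\ell_\phi$ be the $\ell_1$ distance between the laws of $\phi(x)$ under $\mu^h_+$ and $\mu^h_-$. Summing over the $m$ fibers of $\phi$ and averaging, we find a fixed $h$ with $\mathbb E_\phi\ell_\phi\le2m\gamma(\mathcal H)$.

Apply Lemma 5.3 with this $h$ and $k=1$, treating $\phi$ as part of the coins. Each nontrivial tree $A_i$ looks at $\phi(x)$ and then possibly reads $x$. Therefore
$$\mathrm{sep}(A_i)\le\sum_a|\mu_+(a)-\mu_-(a)|\le2\ell_\phi+2\Pr_{\mu_+}(A_i\text{ reads}).$$
Since $\nu_s\ge\mu_+/3$, summing gives $\mathbb E\sum_i\mathrm{sep}(A_i)\le4m^2\gamma(\mathcal H)+6r$. Lemma 5.3 completes the proof. □
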